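# Sharp recovery of extreme-value copulas from their angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bivariate extreme-value copula is determined by the law of its angle $Z=\log U/\log(UV)$. It can therefore be fitted through a univariate likelihood that ignores the rest of each observation. We ask how much this reduction loses, and we answer in every dimension $d$, without smoothness assumptions. If two angle laws are at Hellinger distance $\varepsilon$, the largest possible Hellinger distance between their copulas is $\varepsilon\sqrt{\log(1/\varepsilon)}+O(\varepsilon)$ for $d=2$ and has order $\varepsilon^{d/(2d-2)}$ for $d\ge3$. Consequently, copulas distinguishable from $n$ observations are distinguishable from $O(n\log n)$ angles if $d=2$ and from $O(n^{2-2/d})$ angles if $d\ge3$. Both orders are optimal. We also find the sharp modulus in total variation and, up to an additive constant, the worst loss factor at each bivariate copula. The proofs rest on an inversion formula that is polynomial in the angle law.

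*Keywords:* extreme-value copula, Hellinger distance, information loss, Pickands function, total variation

*2020 MSC:* Primary 62H05, 62G32; Secondary 62B15, 60G70

## 1. Introduction

Let $U$ follow a $d$-variate extreme-value copula (EVC) $C$, with $d\ge2$, and put $Y_j=-\log U_j$. The $Y_j$ are standard exponential, and
$$
\mathbb P(Y>y)=e^{-\ell(y)},\qquad y\in[0,\infty)^d,
$$
where $\ell$ is homogeneous of degree one. The restriction $A$ of $\ell$ to the unit simplex is the Pickands function (PF). Writing $|\cdot|$ for the $\ell^1$ norm, we split $Y$ into its *radius* $|Y|$ and its *angle* $Z=Y/|Y|$. We call the law $Q$ of $Z$ the *angle law* of $C$. It is the law of an observable quantity, and it differs from the spectral measure, which is also often called angular.

The angle law determines $C$. For $d=2$, identify $Z$ with its first coordinate and let $H$ be its distribution function. Then [1, 6]
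$$
H(z)=z+z(1-z)\frac{A'(z)}{A(z)},\qquad
\log A(z)=\int_0^z\frac{H(t)-t}{t(1-t)}\,dt, \tag{1}
$$
where $A'$ is the right derivative.

Fernández Serrano [5] uses this correspondence to fit semiparametric bivariate EVCs by maximizing a penalized likelihood of the angles alone. One of his experiments then scores the fit by the total variation distance between the full copulas. However, the angle is not a sufficient statistic. This raises a question: *how different can two EVCs be when their angle laws are hard to tell apart?*

**Related work.** Formula (1) underlies the estimator of Capéraà, Fougères and Genest [1], which Zhang, Wells and Peng [16] extended to all dimensions. Gudendorf and Segers [7] base that extension on the identity
$$
\log\ell(y)+\gamma=\mathbb E\max_j\log(y_j/Y_j), \tag{2}
$$
where $\gamma$ is Euler's constant. These formulas control the PF in the supremum norm. Closeness in that norm does not imply closeness of the copulas in total variation or Hellinger distance.

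Ghoudi, Khoudraji and Rivest [6] found the joint law of $Z$ and $C(U)$ for $d=2$. In higher dimensions, Stephenson and Tawn [12] and Dombry and Éyi-Minko [3] decompose a max-stable law according to which maxima occur together. Lemma 1 below restates their decomposition in polar coordinates.

The available comparison inequalities start from spectral data. Padoan and Rizzelli [10] bound distances between max-stable densities in this way. Costacèque and Decreusefond [2] and Hashorva [8] obtain Kolmogorov and Wasserstein bounds.

Tawn [13, 14] showed that the full likelihood is non-regular at independence, with a $\sqrt{n\log n}$ normalization in the bivariate logistic model. Our Hellinger lower bounds exploit the same phenomenon. The upper bounds show that no pair of EVCs, smooth or singular, produces a loss of larger order. We know of no earlier bound on either of our two distances in terms of the angle laws.

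**Goals.** We obtain:

- an explicit inversion of the map $C\mapsto Q$ at the level of measures;
- the sharp moduli of continuity of the inverse map, with the exact leading constant for the bivariate Hellinger distance;
- the worst-case cost of discarding the radius, measured in sample size;
- a characterization of the bivariate EVCs at which that cost is bounded.

**Outline.** Section 2 constructs the inversion and studies its stability. Section 3 states the main results. Section 4 discusses their scope, and Section 5 concludes. The proofs are in Appendix A.

## 2. Method

Throughout, $K$ denotes a finite constant that depends only on $d$ and may change from line to line. The constants implicit in $\asymp$ also depend only on $d$.

### 2.1. Construction

We use the Poisson representation of max-stable laws [11, Chapter 5]. There is a $\sigma$-finite measure $\mu$ on $(0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$ with
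$$
\mu(tB)=t\mu(B),\qquad \mu\{x:x_j\le y_j\text{ for some }j\}=\ell(y),
$$
such that $Y$ is distributed as the componentwise minimum of a Poisson process with intensity $\mu$. Almost surely, each coordinate of the minimum is attained by exactly one atom. Call these atoms *extremal*, and let $N\in\{1,\dots,d\}$ be their number. Put
$$
S=\ell(Y)=|Y|A(Z),\qquad G_j=\mathbb P(Z\in\cdot\,,\,N=j),\qquad p_j=\frac{dG_j}{dQ}.
$$

**Lemma 1.** *Given $Z=z$, the variable $S$ has density $\varphi_{p(z)}$, where*
$$
\varphi_p(s)=\sum_{j=1}^d p_j\frac{s^{j-1}}{(j-1)!}\,e^{-s}.
$$

It remains to express the $G_j$ in terms of $Q$.

**Definition 1.** A tuple of vectors $(x^1,\dots,x^k)$ is *irredundant* if each $x^i$ has a coordinate in which it is strictly smaller than all the other vectors. For a measure $m$, restrict $m^{\otimes k}/k!$ to the irredundant tuples, and let $m^{[k]}$ be its image under the componentwise minimum.

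For a finite measure $Q$ on the open simplex, let $\nu_Q$ be the image of $Q(dz)\,dr/r$ under $(z,r)\mapsto rz$. Define
$$
M_k[Q](B)=\nu_Q^{[k]}\{y:\ y/|y|\in B,\ 1\le|y|<e\}.
$$

Thus $M_1[Q]=Q$, and $M_k[Q]$ is a homogeneous polynomial of degree $k$ in $Q$ that increases with $Q$. Below, ${j\brack k}$ and ${k\brace j}$ are the unsigned Stirling numbers of the first and second kind.

**Proposition 1 (Inversion).** *For every EVC,*
$$
M_k[Q]=\sum_{j=k}^d{j\brack k}\frac{G_j}{(j-1)!},\qquad
\frac{G_j}{(j-1)!}=\sum_{k=j}^d(-1)^{k-j}{k\brace j}M_k[Q]. \tag{3}
$$
*In particular, $M_k[Q]\le KQ$.*

**Example 1.** For $d=2$, we write $p$ for the scalar $p_1$, so that $\varphi_p(s)=\{p+(1-p)s\}e^{-s}$. The measure $\nu_Q^{[2]}$ has density $H(z)\{1-H(z)\}/(y_1y_2)$, where $z=y_1/|y|$. Hence (3) and (1) give
$$
(1-p)\,Q=G_2=\frac{H(1-H)}{z(1-z)}\,dz,\qquad
p\,Q=G_1=\frac{z(1-z)}{A}\,dA', \tag{4}
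$$
in agreement with [6].

### 2.2. Properties

For finite measures with densities $f,g$ with respect to a common measure, put
$$
d_{\rm TV}=\tfrac12\int|f-g|,\qquad d_{\rm H}^2=\int(\sqrt f-\sqrt g)^2.
$$
For probability measures, $d_{\rm TV}\le d_{\rm H}\le\sqrt{\rm KL}$, where KL is the Kullback–Leibler divergence [15, Section 2.4]. We identify copulas with their probability measures.

Fix two EVCs $C$ and $\tilde C$, and mark the objects of the second with a tilde. Set
$$
\delta=d_{\rm TV}(Q,\tilde Q),\qquad \varepsilon=d_{\rm H}(Q,\tilde Q).
$$
Write the common part of the angle laws as
$$
Q_0=Q\wedge\tilde Q=(1-\sigma)Q=(1-\tilde\sigma)\tilde Q,\qquad 0\le\sigma,\tilde\sigma\le1.
$$
Finally, let
$$
L(z)=1+\log\frac{\max_jz_j}{\min_jz_j},\qquad
J_r=\int\sigma^rL\,dQ+\int\tilde\sigma^rL\,d\tilde Q.
$$

**Lemma 2.** *Every angle law satisfies $\int e^{L/4}dQ\le K$. Moreover,*
$$
J_1\le K\delta\log(e/\delta),\qquad J_2\le K\varepsilon^2\log(e/\varepsilon),\qquad
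J_r\le K\varepsilon^r\quad(1\le r\le3/2).
$$

The central estimate says that the mixture weights depend stably on the angle law.

**Proposition 2.** *For $1\le r\le2$, we have $\int|p-\tilde p|^r\,dQ_0\le KJ_r$.*

The next result reduces both distances to the weights.

**Proposition 3.** *Let $\rho^2=\int d_{\rm H}^2(\varphi_{p(z)},\varphi_{\tilde p(z)})\,Q_0(dz)$. Then*
$$
|d_{\rm H}(C,\tilde C)-\rho|\le K\varepsilon,\qquad
d_{\rm TV}(C,\tilde C)\le KJ_1+\tfrac12\int|p-\tilde p|\,dQ_0 .
$$

The exponents in our results come from the behaviour of $\varphi_p$ near zero.

**Lemma 3.** *For probability vectors $p,\tilde p$:*

1. *$d_{\rm H}^2(\varphi_p,\varphi_{\tilde p})\le K|p-\tilde p|^2/p_1$.*
2. *If $d\ge3$, then $d_{\rm H}^2(\varphi_p,\varphi_{\tilde p})\le K|p-\tilde p|^{d/(d-1)}$.*
3. *If $d=2$ and, in scalar notation, $p<\tilde p$, then*
$$
\log\frac1{\tilde p}-3\ \le\ \frac{4\,d_{\rm H}^2(\varphi_p,\varphi_{\tilde p})}{(\tilde p-p)^2}\ \le\ \log\frac1{\tilde p}+3 .
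$$

## 3. Results

Since $Z$ is a function of $U$, we always have $\delta\le d_{\rm TV}(C,\tilde C)$ and $\varepsilon\le d_{\rm H}(C,\tilde C)$. The reverse comparisons are described by
$$
\omega_{\rm TV}(t)=\sup\{d_{\rm TV}(C,\tilde C):\delta\le t\},\qquad
\omega_{\rm H}(t)=\sup\{d_{\rm H}(C,\tilde C):\varepsilon\le t\},
$$
where the suprema run over all pairs of $d$-variate EVCs.

### 3.1. Total variation

**Proposition 4.** *For every $d\ge2$,*
$$
d_{\rm TV}(C,\tilde C)\le K\min\{\delta\log(e/\delta),\ \varepsilon\},
$$
*and $\omega_{\rm TV}(t)\asymp t\log(1/t)$ as $t\to0$. For $d=2$,*
$$
d_{\rm TV}(C,\tilde C)\le5\varepsilon\le5\sqrt{{\rm KL}(Q\,\|\,\tilde Q)}. \tag{5}
$$

Inequality (5) connects the two criteria used in [5]. The expected log-likelihood deficit of the fitted angle law controls the total variation error of the fitted copula, with a universal constant. The bound is deterministic, so it applies to any estimator whose values are EVCs.

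### 3.2. Hellinger distance

The following is our main result.

**Proposition 5.** *As $t\to0$,*
$$
\omega_{\rm H}(t)=t\sqrt{\log(1/t)}+O(t)\quad\text{if }d=2,\qquad\qquad
\omega_{\rm H}(t)\asymp t^{d/(2d-2)}\quad\text{if }d\ge3.
$$
*The lower bounds hold even if $C$ is required to be the independence copula.*

Let $\mathsf n(P,\tilde P)$ be the smallest number of independent observations for which some test of $P$ against $\tilde P$ has error probabilities summing to at most $1/2$.

**Corollary 1.** *As $n\to\infty$,*
$$
\sup\{\mathsf n(Q,\tilde Q):\ \mathsf n(C,\tilde C)\le n\}\asymp
\begin{cases}n\log n,&d=2,\\ n^{2-2/d},&d\ge3.\end{cases}
$$

### 3.3. Loss at a given copula

Define
$$
\Lambda(C)=\sup_{\tilde C\ne C}\frac{d_{\rm H}(C,\tilde C)}{d_{\rm H}(Q,\tilde Q)},\qquad
\underline p(C)=\operatorname*{ess\,inf}_{Q}\,p_1 .
$$
Up to constant factors, $\Lambda(C)^2$ is the largest factor by which discarding the radius increases the sample size needed to test $C$ against another EVC. The weight $p_1(z)$ is the probability, given the angle, that one atom produces all $d$ extremes. It is a conditional version of the concurrence probability of [4].

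**Proposition 6.** *If $d=2$, then $\Lambda(C)$ is finite if and only if $\underline p(C)>0$, and in that case*
$$
\Big|\Lambda(C)-\sqrt{\log\{1/\underline p(C)\}}\Big|\le K.
$$
*In any dimension, if $\underline p(C)>0$, then for every EVC $\tilde C$,*
$$
d_{\rm H}(C,\tilde C)\le K\varepsilon\sqrt{\log(e/\varepsilon)/\underline p(C)} .
$$

**Example 2.** For the bivariate Gumbel copula with parameter $\theta>1$, formula (4) gives $p\equiv1-1/\theta$, which is Kendall's tau. Hence $\Lambda=\sqrt{\log(1/\tau)}+O(1)$, uniformly over the family.

**Example 3.** The spline copulas of [5] are given by
$$
z=\frac{1+x-W(x)}2,\qquad A(z)=\frac{1+x+W(x)}2,\qquad W(x)=\int_x^1\Big(1-\frac xr\Big)f(r)\,dr,
$$
where the density $f$ is positive and continuous on $[0,1]$. As $x\to0$, we have $W'(x)\sim-f(0)\log(1/x)$ and $W''(x)\sim f(0)/x$. It follows that
$$
z\sim\frac{f(0)}2x\log\frac1x,\qquad 1+A'\sim\frac2{f(0)\log(1/x)},\qquad zA''\sim\frac2{f(0)\log^2(1/x)}.
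$$
By (1) and (4), $p/(1-p)\sim zA''/(1+A')\sim1/\log(1/z)$. Thus $\Lambda=\infty$ at every such copula, although Proposition 5 limits the loss to a logarithmic factor.

## 4. Discussion

For bivariate models, these results largely support fitting by the angle. An angle estimate with Hellinger error $\varepsilon$ gives a copula estimate with total variation error at most $5\varepsilon$. In testing, the cost is at most logarithmic. From dimension three on, the radius can carry most of the information, because a rare observation with all coordinates of $Y$ small reveals dependence that its angle hides.

The angle has one advantage in return. The componentwise maximum of $m$ independent copies of $U$ corresponds in law to $Y/m$, which has the same angle as $Y$. Corollary 1 therefore also bounds the cost of not knowing the block size of each observation.

The constants must depend on $d$. Let $E_0,\dots,E_d$ be independent standard exponentials and $\eta=d^{-1/4}$. Compare $Y_j=E_j$ with the Marshall–Olkin vector $\tilde Y_j=\min\{E_j/(1-\eta),E_0/\eta\}$. We have $\tilde Y=Y/(1-\eta)$ outside an event of probability at most $\eta(1+\log d)/(1-\eta)$, so $\delta\to0$ as $d\to\infty$. Yet the coordinate averages concentrate at scale $d^{-1/2}$ around $1$ and $1/(1-\eta)$, so $d_{\rm TV}(C,\tilde C)\to1$.

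We have not found the optimal growth of $K$ with $d$, nor the leading constant of $\omega_{\rm H}$ for $d\ge3$. The statements about sample sizes assume known margins. We also make no claim about the convergence rate of the particular algorithm in [5].

## 5. Conclusions

The angle law determines an EVC stably, and we have identified the modulus of continuity in total variation and in Hellinger distance. The worst-case cost of discarding the radius is a factor of order $\log n$ in dimension two and $n^{1-2/d}$ in higher dimensions. At a fixed bivariate copula, the cost is governed by the smallest conditional probability that both extremes come from the same event.

## Appendix A. Proofs

**Proof of Lemma 1.** Almost surely, a set of $j$ atoms with minimum $y\in(0,\infty)^d$ is the set of extremal atoms if and only if it is irredundant and every other atom exceeds $y$ in all coordinates.

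The multivariate Mecke equation [9, Theorem 4.4] computes an expected sum over $j$-tuples of distinct atoms by integrating against $\mu^{\otimes j}$, with the remaining atoms replaced by a copy of the process. It gives
$$
\mathbb P(Y\in dy,\,N=j)=e^{-\ell(y)}\mu^{[j]}(dy).
$$
Since $\mu^{[j]}(tB)=t^j\mu^{[j]}(B)$, this measure is, in the coordinates $(z,s)$, the product of a measure in $z$ and $s^{j-1}e^{-s}ds$. Its $z$-marginal is $G_j$. ∎

**Proof of Proposition 1.** Note that $\nu_Q=\int_0^\infty\mathbb P(Y/t\in\cdot)\,dt/t$, and that $Y/t$ is the minimum of a Poisson process with intensity $t\mu$. Hence $\nu_Q^{\otimes k}$ is the joint law of the minima of independent processes with intensities $t_1\mu,\dots,t_k\mu$, integrated against $\prod_i dt_i/t_i$.

Put $t=\sum_it_i$ and $v_i=t_i/t$, so that
$$
\prod_i\frac{dt_i}{t_i}=\frac{dt}t\,\frac{dv_1\cdots dv_{k-1}}{v_1\cdots v_k}.
$$
The $k$ processes arise from one process with intensity $t\mu$ by colouring its atoms independently with probabilities $v_i$. The minimum of that process and its number of extremal atoms have the joint law of $(Y/t,N)$. The $k$ minima are irredundant exactly when every colour appears among the extremal atoms.

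Given $j$ extremal atoms, this event has probability $\sum j!\prod_i v_i^{j_i}/j_i!$, where the sum runs over positive integers with $j_1+\dots+j_k=j$. Dirichlet's integral gives
$$
\frac1{k!}\int\sum j!\prod_i\frac{v_i^{j_i-1}}{j_i!}\,dv
=\frac j{k!}\sum\frac1{j_1\cdots j_k}=\frac1{(j-1)!}{j\brack k}.
$$
The last equality follows from $\{-\log(1-x)\}^k/k!=\sum_j{j\brack k}x^j/j!$. Integrating in $t$, we obtain
$$
\nu_Q^{[k]}=\sum_{j=k}^d{j\brack k}\frac{\nu_{G_j}}{(j-1)!}\le K\nu_Q. \tag{6}
$$
This proves the first identity in (3). The second follows because the matrices with entries ${j\brack k}$ and $(-1)^{k-j}{k\brace j}$ are inverse to each other. ∎

**Proof of Lemma 2.** By the Cauchy–Schwarz inequality,
$$
\int e^{L/4}dQ\le e^{1/4}\sum_{i,j}\mathbb E(Y_i/Y_j)^{1/4}\le e^{1/4}d^2\{\Gamma(3/2)\Gamma(1/2)\}^{1/2}.
$$
If $0\le f\le1$ and $\int f\,dQ\le t\le1$, then, with $T=4\log(1/t)$,
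$$
\int fL\,dQ\le Tt+\int(L-T)_+\,dQ\le Kt\log(e/t).
$$
We have $\int\sigma\,dQ=\delta$. Also $\int\sigma^2dQ\le\min\{1,4\varepsilon^2\}$, because $1-x\le2(1-\sqrt x)$ on $[0,1]$. The same holds for $\tilde\sigma$. This gives the first two bounds. The third follows from Hölder's inequality with exponents $2/r$ and $2/(2-r)\le4$. ∎

**Proof of Proposition 2.** Fix $k\le d$. Let $\lambda_k$ be the restriction of $\nu_Q^{\otimes k}/k!$ to the irredundant tuples whose minimum $y$ satisfies $1\le|y|<e$. This measure is finite and symmetric, and its image under $y/|y|$ is $M_k[Q]$. Let $z^i$ be the angle of $x^i$.

*Step 1: passing to the common part.* Replacing $Q$ with $Q_0$ multiplies $\lambda_k$ by $\prod_i\{1-\sigma(z^i)\}$. Therefore
$$
M_k[Q_0]=(1-\sigma_k)M_k[Q],
$$
where $\sigma_k\in[0,1]$ is the conditional $\lambda_k$-mean of $1-\prod_i\{1-\sigma(z^i)\}$ given $y/|y|$. The function being averaged is at most $\sum_i\sigma(z^i)$. Jensen's inequality and symmetry yield
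$$
\int\sigma_k^r\,dM_k[Q]\le k^r\int\sigma(z^1)^r\,d\lambda_k. \tag{7}
$$

*Step 2: the marginal of $z^1$.* Write $x^1=tz$ and rescale the other vectors by $t$, which preserves $\nu_Q$. The constraint on $|y|$ then integrates to one against $dt/t$. Thus $z^1$ has marginal $w_k(z)Q(dz)/k!$, where $w_1=1$ and
$$
w_k(z)=\nu_Q^{\otimes(k-1)}\{(x^2,\dots,x^k):(z,x^2,\dots,x^k)\text{ is irredundant}\}.
$$

For a tuple in this set, $(x^2,\dots,x^k)$ is itself irredundant. Its minimum lies in the set $B_z$ of vectors that exceed $z$ in one coordinate and are below $z$ in another. By (6), $w_k(z)\le K\nu_Q(B_z)$.

A point $tv$ belongs to $B_z$ exactly when $\min_jz_j/v_j<t<\max_jz_j/v_j$. This interval has $dt/t$-measure at most $L(z)+L(v)$. By Lemma 2, $w_k\le KL$, and (7) becomes
$$
\int\sigma_k^r\,dM_k[Q]\le K\int\sigma^rL\,dQ. \tag{8}
$$

*Step 3: comparing the two laws.* The densities $m_k=dM_k[Q]/dQ$ and $\tilde m_k=dM_k[\tilde Q]/d\tilde Q$ are bounded by $K$. Step 1, applied to both laws, gives
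$$
(1-\sigma_k)m_kQ=M_k[Q_0]=(1-\tilde\sigma_k)\tilde m_k\tilde Q.
$$
Multiplying by $(1-\sigma)(1-\tilde\sigma)$, we find that, $Q_0$-almost everywhere,
$$
(1-\sigma_k)(1-\tilde\sigma)m_k=(1-\tilde\sigma_k)(1-\sigma)\tilde m_k.
$$
Hence
$$
|m_k-\tilde m_k|\le m_k(\sigma_k+\tilde\sigma)+\tilde m_k(\tilde\sigma_k+\sigma).
$$
Since $m_k^rQ_0\le KM_k[Q]$, inequality (8) and its counterpart for $\tilde Q$ give $\int|m_k-\tilde m_k|^rdQ_0\le KJ_r$. By (3), $p$ is a fixed linear function of $(m_1,\dots,m_d)$. ∎

**Proof of Proposition 3.** Given $y$, choose $i$ with $y_i=\max_jy_j$. Subtracting $\gamma=-\mathbb E\log Y_i$ from (2) gives
$$
\log\frac{\ell(y)}{y_i}=\int\max_j\log\frac{y_jz_i}{y_iz_j}\,Q(dz).
$$
The integrand lies between $0$ and $L(z)$. Thus $\xi:=\sup|\log(A/\tilde A)|\le J_1$.

Gamma laws with shape $j$ and rate ratio $e^t$ have squared Hellinger distance $2\{1-\cosh(t/2)^{-j}\}\le jt^2/4$. Since $d_{\rm H}^2$ is jointly convex, rescaling any $\varphi_p$ by $e^t$ moves it by at most $\sqrt d\,|t|/2$ in either distance.

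The map $U\mapsto(Z,|Y|)$ is a bijection that does not depend on $C$. Under $C$, the image has law
$$
Q(dz)\,A(z)\,\varphi_{p(z)}(A(z)r)\,dr.
$$
In this law and in its counterpart for $\tilde C$, replace $Q$ and $\tilde Q$ with $Q_0$. Each replacement costs at most $\varepsilon$ in $d_{\rm H}$ and $\delta/2$ in $d_{\rm TV}$. Next replace $\tilde A$ with $A$, at a cost of at most $\sqrt d\,\xi/2$.

The two resulting measures are at Hellinger distance $\rho$, and at total variation distance at most $\frac12\int|p-\tilde p|\,dQ_0$. Finally, $\delta\le J_1\le K\varepsilon$. ∎

**Proof of Lemma 3.** Put $\eta=|p-\tilde p|$. We use
$$
(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/a\},\qquad
|\varphi_p-\varphi_{\tilde p}|\le\eta\max\{1,s^{d-1}\}e^{-s}.
$$
Part 1 follows from $\varphi_p\ge p_1e^{-s}$.

For part 2, note that $\varphi_p\ge\min\{1,s^{d-1}\}e^{-s}/(d-1)!$. The range $s\ge1$ contributes at most $K\eta^2$. With $s_0=(\eta/2)^{1/(d-1)}\le1$, the range $s\le1$ contributes at most
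$$
\eta s_0+K\eta^2\int_{s_0}^1s^{1-d}\,ds\le K\eta^{d/(d-1)}.
$$

For part 3, the Fisher information of the family $\varphi_t$ satisfies
$$
I(t)=\int_0^\infty\frac{(1-s)^2e^{-s}}{t+(1-t)s}\,ds\le\int_0^1\frac{ds}{\max\{t,s\}}+\frac2e\le\log\frac1t+2.
$$
By the Cauchy–Schwarz inequality, $d_{\rm H}^2\le\frac14(\tilde p-p)\int_p^{\tilde p}I(t)\,dt$. The mean of $\log(1/t)$ over $[p,\tilde p]$ is at most its mean over $[0,\tilde p]$, which is $\log(1/\tilde p)+1$. This gives the upper bound.

On $(0,1)$ we have $\varphi_p\le\varphi_{\tilde p}\le(\tilde p+s)e^{-s}$ and $(1-s)^2e^{-s}\ge1-3s$. Therefore
$$
d_{\rm H}^2\ge\frac{(\tilde p-p)^2}4\int_0^1\frac{1-3s}{\tilde p+s}\,ds\ge\frac{(\tilde p-p)^2}4\Big(\log\frac1{\tilde p}-3\Big).\qquad∎
$$

**Bivariate notation.** For $d=2$, write $dx=dz/\{z(1-z)\}$. Let $\bar Q=(Q+\tilde Q)/2$ have distribution function $\bar H$, and put
$$
Q=(1+\zeta)\bar Q,\qquad D=\frac{H-\tilde H}2,\qquad V=\bar H(1-\bar H).
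$$
Then $\int\zeta\,d\bar Q=0$ and $\int\zeta^2d\bar Q\le\varepsilon^2$. Since $D(z)$ is the $\bar Q$-covariance of $\zeta$ and $\mathbf 1_{(0,z]}$,
$$
D^2\le\varepsilon^2V. \tag{9}
$$

Take $[0,1]$-valued versions of $p,\tilde p$, and let $p^*=\max\{p,\tilde p\}$. The half-sum and half-difference of the first identity in (4), for $C$ and $\tilde C$, read
$$
(V-D^2)\,dx=m\,\bar Q,\qquad
D(1-2\bar H)\,dx=\Big(\zeta-\frac{p-\tilde p}2-\zeta\,\frac{p+\tilde p}2\Big)\bar Q, \tag{10}
$$
where
$$
m=\tfrac12\{(1+\zeta)(1-p)+(1-\zeta)(1-\tilde p)\}\in[1-p^*,1].
$$
Let $T$ be the quantile function of $\bar Q$. Whenever $T(u)$ is not an atom of $\bar Q$, we have $\bar H(T(u))=u$.

**Proof of Proposition 4.** The general upper bound follows from Propositions 2 and 3 and Lemma 2.

*Sharpness.* First let $d=2$. For $0<t\le1/2$, let $H$ be the uniform distribution function on $[t/2,1-t/2]$, and define $A$ by (1). This function is continuously differentiable and symmetric. It equals $1-z$ near $0$ and $z$ near $1$. Almost everywhere,
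$$
\frac{z(1-z)A''}{A}=H'-\frac{H(1-H)}{z(1-z)}\ge0.
$$
Indeed, both terms vanish off the support, while on it $H'>1$ and $H(1-H)\le z(1-z)$. So $A$ is a PF.

Its angle law is at total variation distance $t$ from the uniform law, which is the angle law of independence. Also,
$$
-\log A(1/2)\ge\frac t2+\frac t2\int_{t/2}^{1/2}\frac{1-2z}z\,dz\ge\frac t2\log\frac1t.
$$
At $(e^{-1/2},e^{-1/2})$, the two copulas differ by $e^{-A(1/2)}-e^{-1}\ge K^{-1}t\log(1/t)$. For $d>2$, use the vectors $(U_1,U_2,\dots,U_2)$, which leave both distances unchanged.

*Inequality (5).* We may assume $\varepsilon\le1/5$. By (9) and (10), $(1-\varepsilon^2)V\,dx$ is dominated by the non-atomic part of $\bar Q$. Substituting $u=\bar H(z)$ gives
$$
\int|D|\,dx\le\frac\varepsilon{1-\varepsilon^2}\int_0^1\frac{du}{\sqrt{u(1-u)}}=\frac{\pi\varepsilon}{1-\varepsilon^2},\qquad
\int|D(1-2\bar H)|\,dx\le\frac{2\varepsilon}{1-\varepsilon^2}.
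$$

The pair $(Z,S)$ has law $\{Q+(s-1)G_2\}e^{-s}ds$, and $\int_0^\infty|s-1|e^{-s}ds=2/e$. The two laws of this pair are thus within $\delta+(2/e)\int|D(1-2\bar H)|\,dx$ in total variation.

By (1), $\log(A/\tilde A)(z)=2\int_0^zD\,dx=-2\int_z^1D\,dx$, so $\xi\le\int|D|\,dx$. Adding the rescaling cost $\xi/\sqrt2$ from the proof of Proposition 3 gives
$$
d_{\rm TV}(C,\tilde C)\le\varepsilon+\Big(\frac4e+\frac\pi{\sqrt2}\Big)\frac\varepsilon{1-\varepsilon^2}\le5\varepsilon.\qquad∎
$$

The bivariate parts of Propositions 5 and 6 rest on two further lemmas.

**Lemma 4.** *If $d=2$ and $0<\varepsilon\le1/2$, then*
$$
d_{\rm H}(C,\tilde C)\le\varepsilon\sqrt{\log\frac1{\max\{\underline p(C),\varepsilon\}}}+K\varepsilon.
$$

*Proof.* By (4), $p=\tilde p=1$ at every atom of $Q_0$. So only the points that are not atoms of $\bar Q$ contribute to $\rho$. Let $\|\cdot\|$ be the $L^2(\bar Q)$ norm on this set, where $V>0$ almost everywhere. Put $\beta=D(1-2\bar H)/V$.

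We first claim that
$$
\|\zeta-\beta\|\le\varepsilon,\qquad\text{and hence}\qquad\|\beta\|\le2\varepsilon. \tag{11}
$$
Let $f=\zeta\circ T$, $F(u)=\int_0^uf$ and $w(u)=u(1-u)$. Then $D=F\circ\bar H$, so $\beta(T(u))=F(u)w'(u)/w(u)$ whenever $T(u)$ is not an atom. As in the classical proof of Hardy's inequality, we complete a square:
$$
\Big(f-\frac{Fw'}w\Big)^2=f^2-\Big(\frac{F^2w'}w\Big)'-\frac{2F^2}w .
$$
Since $f\in L^2$ and $F(0)=F(1)=0$, the Cauchy–Schwarz inequality gives $F^2/w\to0$ at both endpoints. Integration proves (11).

Next, (10) gives
$$
\frac{p-\tilde p}2=\zeta-\zeta\,\frac{p+\tilde p}2-\beta\,\frac{mV}{V-D^2}.
$$
By (9), the last fraction lies in $[1-p^*,1+2\varepsilon^2]$. Therefore
$$
\frac{|p-\tilde p|}2\le|\zeta-\beta|+2\varepsilon^2|\beta|+p^*(|\zeta|+|\beta|). \tag{12}
$$

Put $g(t)=\sqrt{3+\log(1/t)}$ and $p^+=\max\{p^*,\varepsilon\}$. If $p^*<\varepsilon$, then
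$$
|p-\tilde p|\{g(p^*)-g(\varepsilon)\}\le p^*\sqrt{\log(\varepsilon/p^*)}\le\varepsilon.
$$
Lemma 3 thus gives, in all cases,
$$
d_{\rm H}(\varphi_p,\varphi_{\tilde p})\le\tfrac12|p-\tilde p|\,g(p^+)+\varepsilon.
$$
Let $t=\max\{\underline p(C),\varepsilon\}$. Then $g(p^+)\le g(t)$ holds $Q_0$-almost everywhere, and $p^*g(p^+)\le\sqrt3$. Using (11), (12) and $Q_0\le\bar Q$, we get
$$
\rho\le(\varepsilon+4\varepsilon^3)g(t)+3\sqrt3\,\varepsilon+\varepsilon\le\varepsilon\sqrt{\log(1/t)}+K\varepsilon.
$$
Proposition 3 finishes the proof. ∎

**Lemma 5.** *Let $d=2$, and let $q\in[0,1)$ satisfy $Q(p\le q)>0$. For all small $\kappa>0$ and all $0<b\le\kappa$, there is an EVC $\tilde C$ with*
$$
\varepsilon=\frac{b\sqrt\kappa}2\{1+O(\sqrt\kappa)\},\qquad
\rho\ge\varepsilon(1-q)\{1-O(\sqrt\kappa)\}\Big(\log\frac1{q+2b}-3\Big)_+^{1/2}.
$$
*The implied constants depend only on $C$ and $q$.*

*Proof.* Bivariate PFs are exactly the functions $A(z)=\int\max\{z(1-w),w(1-z)\}\,\mathcal H(dw)$, where the spectral measure $\mathcal H$ on $[0,1]$ satisfies $\int w\,d\mathcal H=\int(1-w)\,d\mathcal H=1$ [11]. Put
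$$
a_-(z)=\int_{[0,z]}(1-w)\,d\mathcal H,\qquad a_+(z)=\int_{(z,1]}w\,d\mathcal H .
$$
Then $A=za_-+(1-z)a_+$ and $A'=a_--a_+$. Hence (4) becomes
$$
G_1=\frac{z(1-z)}A\,\mathcal H,\qquad G_2=\frac{a_-a_+}{A^2}\,dz. \tag{13}
$$

On $\{p\le q\}$, the measures $Q$ and $G_2$ are equivalent. So there is a compact interval $I\subset(0,1)$ on which $a_-a_+>0$ and for which $Q(I\cap\{p\le q\})>0$. Since $G_2$ has no atoms, we can choose $B\subset I\cap\{p\le q\}$ with $Q(B)=\kappa$. Define
$$
\tilde{\mathcal H}(dw)=(1-c_0-c_1w)\,\mathcal H(dw)+b\,\mathbf 1_B(w)\frac{A(w)}{w(1-w)}\,Q(dw).
$$
The added measure has mass $O(b\kappa)$. Since $a_-a_+>0$ somewhere, $\mathcal H$ is not a point mass, and the Gram matrix of $1$ and $w$ in $L^2(\mathcal H)$ is invertible. We can therefore meet both moment conditions with $c_0,c_1=O(b\kappa)$. For small $\kappa$, this makes $\tilde{\mathcal H}$ a spectral measure.

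The added measure affects $a_-(z)$ only for $z\ge\min I$, and $a_+(z)$ only for $z\le\max I$. On these ranges, the respective functions are bounded away from zero. So $\tilde a_\pm=\{1+O(b\kappa)\}a_\pm$ and $\tilde A=\{1+O(b\kappa)\}A$, uniformly in $z$. By (13),
$$
\tilde G_1=\{1+O(b\kappa)\}(G_1+b\mathbf 1_BQ),\qquad \tilde G_2=\{1+O(b\kappa)\}G_2 .
$$
Thus $\tilde Q=\{1+b\mathbf 1_B+O(b\kappa)\}Q$, which gives the estimate for $\varepsilon$.

On $B$ we have $Q_0=Q$, $\tilde p-p=b\{1-p+O(\kappa)\}$ and $\tilde p\le q+2b$. Integrating the lower bound of Lemma 3 over $B$ gives the estimate for $\rho$. ∎

**Proof of Proposition 5.** *The case $d=2$.* The upper bound follows from Lemma 4.

For the lower bound, apply Lemma 5 to the independence copula, for which $p\equiv0$. Take
$$
q=0,\qquad \kappa=\frac1{\log(1/t)},\qquad b=\frac{2t(1-K_0\sqrt\kappa)}{\sqrt\kappa},
$$
with $K_0$ a large constant. For small $t$, we have $b\le\kappa$ and $t\{1-O(\sqrt\kappa)\}\le\varepsilon\le t$. Moreover, $\log(1/b)=\log(1/t)-O(\log\log(1/t))$. Hence $\rho\ge t\sqrt{\log(1/t)}-O(t)$, and Proposition 3 applies.

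*The case $d\ge3$.* Put $r=d/(d-1)\le3/2$. Lemma 3, Proposition 2 and Lemma 2 give
$$
\rho^2\le K\int|p-\tilde p|^r\,dQ_0\le KJ_r\le K\varepsilon^r.
$$
With Proposition 3, this is the upper bound.

For the lower bound, let $C_\alpha$ be the Gumbel copula with $\ell(y)=(\sum_jy_j^{1/\alpha})^\alpha$, where $1/2\le\alpha\le1$. Then $C_1$ is independence. We may write $Y_j=(E_j/\Xi)^\alpha$, where the $E_j$ are independent standard exponentials and $\Xi$ is an independent variable with Laplace transform $e^{-s^\alpha}$.

The angle is a fixed bijective function of $\alpha X$, where $X=(\log(E_j/E_d))_{j<d}$. The density $f$ of $X$ is proportional to $e^{\sum x_j}(1+\sum e^{x_j})^{-d}$, so $\nabla\log f$ is bounded. The Fisher information of the angle,
$$
\alpha^{-2}\,\mathbb E\{d-1+X\cdot\nabla\log f(X)\}^2,
$$
is therefore at most $K$. It follows that $d_{\rm H}(Q_\alpha,Q_1)\le K(1-\alpha)$.

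For $\alpha<1$, let $\chi=\mu((0,1]^d)\le1$. Use inclusion–exclusion together with the identity
$$
k^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-kx})x^{-1-\alpha}\,dx.
$$
This gives
$$
\chi=\sum_{k=1}^d(-1)^{k-1}\binom dk k^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{(1-e^{-x})^d}{x^{1+\alpha}}\,dx\ge\frac{1-\alpha}K .
$$

Choose $s$ with $s^{d-1}=\chi/8$. Under $C_\alpha$, the event $\{Y\in(0,s]^d\}$ occurs whenever this cube contains an atom, so it has probability at least $1-e^{-s\chi}\ge s\chi/2$. Under $C_1$, it has probability at most $s^d=s\chi/8$. Hence
$$
d_{\rm H}(C_\alpha,C_1)\ge\sqrt{s\chi/2}-\sqrt{s\chi/8}=(\chi/8)^{d/(2d-2)}.
$$
Taking $1-\alpha$ to be a small constant multiple of $t$ completes the proof. ∎

**Proof of Corollary 1.** The smallest sum of error probabilities is $1-d_{\rm TV}(P^{\otimes n},\tilde P^{\otimes n})$. With $h=d_{\rm H}(P,\tilde P)$, we have [15, Section 2.4]
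$$
1-(1-h^2/2)^n\le d_{\rm TV}(P^{\otimes n},\tilde P^{\otimes n})\le\sqrt n\,h.
$$
So $\mathsf n(P,\tilde P)\asymp h^{-2}$.

Let $t_n=(n\log n)^{-1/2}$ if $d=2$, and $t_n=n^{-(d-1)/d}$ otherwise. If $\mathsf n(C,\tilde C)\le n$, then $\omega_{\rm H}(\varepsilon)\ge1/(2\sqrt n)$, and Proposition 5 forces $\varepsilon\ge t_n/K$.

Conversely, for a large constant $K_0$, Proposition 5 provides pairs with $\varepsilon\le K_0t_n$ and $d_{\rm H}(C,\tilde C)\ge2/\sqrt n$. These satisfy $\mathsf n(C,\tilde C)\le n$. The supremum therefore has order $t_n^{-2}$. ∎

**Proof of Proposition 6.** Let $d=2$ and write $\underline p=\underline p(C)$. When $\varepsilon>1/2$, the ratio defining $\Lambda(C)$ is at most $2\sqrt2$. Lemma 4 thus gives $\Lambda(C)\le\sqrt{\log(1/\underline p)}+K$.

The lower bound is trivial if $\underline p=1$. Otherwise, take $q\in(\underline p,1)$ and let $b=\kappa\to0$ in Lemma 5. By Proposition 3,
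$$
\Lambda(C)\ge(1-q)\{\log(1/q)-3\}_+^{1/2}-K\ge\sqrt{\log(1/q)}-K,
$$
where $K$ does not depend on $C$ or $q$. Now let $q\downarrow\underline p$. This also covers the case $\underline p=0$.

In any dimension, part 1 of Lemma 3 and Proposition 2 give $\rho^2\le KJ_2/\underline p(C)$. Lemma 2 and Proposition 3 then give the last assertion. ∎

## References

[1] P. Capéraà, A.-L. Fougères and C. Genest. A nonparametric estimation procedure for bivariate extreme value copulas. *Biometrika* 84 (1997), 567–577.

[2] B. Costacèque and L. Decreusefond. Stein's method for max-stable random vectors. Preprint, 2025.

[3] C. Dombry and F. Éyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. *Electronic Journal of Probability* 18 (2013).

[4] C. Dombry, M. Ribatet and S. Stoev. Probabilities of concurrent extremes. *Journal of the American Statistical Association* 113 (2018), 1565–1582.

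[5] J. Fernández Serrano. Semiparametric bivariate extreme-value copulas. arXiv:2109.11307, 2021.

[6] K. Ghoudi, A. Khoudraji and L.-P. Rivest. Propriétés statistiques des copules de valeurs extrêmes bidimensionnelles. *Canadian Journal of Statistics* 26 (1998), 187–197.

[7] G. Gudendorf and J. Segers. Nonparametric estimation of an extreme-value copula in arbitrary dimensions. *Journal of Multivariate Analysis* 102 (2011), 37–47.

[8] E. Hashorva. Kolmogorov and Wasserstein distances between max-stable distributions. arXiv:2510.18094, 2025.

[9] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[10] S. A. Padoan and S. Rizzelli. Consistency of Bayesian inference for multivariate max-stable distributions. *Annals of Statistics* 50 (2022), 1490–1518.

[11] S. I. Resnick. *Extreme Values, Regular Variation, and Point Processes*. Springer, 1987.

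[12] A. Stephenson and J. Tawn. Exploiting occurrence times in likelihood inference for componentwise maxima. *Biometrika* 92 (2005), 213–227.

[13] J. A. Tawn. Bivariate extreme value theory: models and estimation. *Biometrika* 75 (1988), 397–415.

[14] J. A. Tawn. Modelling multivariate extreme value distributions. *Biometrika* 77 (1990), 245–253.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] D. Zhang, M. T. Wells and L. Peng. Nonparametric estimation of the dependence function for a multivariate extreme value distribution. *Journal of Multivariate Analysis* 99 (2008), 577–588.
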